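# Semi-supervised Learning from Four Moments: Squared Logarithmic Label Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Large margin semi-supervised methods find grouping boundaries in unlabeled data and use labels to choose among them. Their value depends on how many such boundaries a distribution can have, and on whether the boundaries can be computed. We answer both questions for linear boundaries that split the data into two tight groups. The only distributional assumption is a variance bound for quadratic forms, which involves four moments and permits heavy tails and dependent features. In dimension $p$ there are at most $p^{O(\log p)}$ essentially different tight groupings, and they can be listed in time $p^{O(\log p)}$. The resulting classifier needs $O(\log^2p)$ labels and $O(p^2\log p)$ unlabeled instances, whereas every supervised method needs $\Omega(p)$ labels. The order $\log^2p$ is optimal even when the input distribution is known. The main tool is a bound of the same quasi-polynomial order on the number of well-conditioned solutions of any system of real quadratic equations.

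**Keywords:** grouping, heavy tails, label complexity, non-convex minimization, quadratic equations

## 1. Introduction

When labels are expensive, there are often far fewer of them than features. A linear classifier then cannot be learned from labels alone, and one hopes that unlabeled instances will reduce the plausible boundaries to a short list. This hope underlies the transductive support vector machine (Vapnik, 1998), maximum margin clustering (Xu et al., 2004), and the methodology of Wang and Shen (2007), which treats grouping and classification as separate tasks.

We observe $n_l$ independent copies of $(X,Y)\in\mathbb R^p\times\{-1,1\}$ and $n_u$ further independent copies of $X$. Throughout, $p\ge2$, and one coordinate of $X$ may be constant to provide an intercept. The generalization error of a decision function $f$ is $GE(f)=P(\mathrm{Sign}\,f(X)\ne Y)$, where $\mathrm{Sign}(0)=1$. For $f(x)=w^Tx$ we write $GE(w)$.

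Wang and Shen (2007) show that their classifier converges at a rate governed by $n_u$ when a grouping boundary approximates the Bayes rule. Their bound concerns a global minimizer with ideally chosen regularizers, while their algorithm is guaranteed to reach a stationary point. Balcan and Blum (2010) bound the number of labels by the log covering number of the classifiers compatible with the unlabeled data, a quantity that must then be evaluated for each distribution. Large savings are known for identifiable mixtures (Castelli and Cover, 1995) and under cluster assumptions (Rigollet, 2007). Efficient grouping in high dimension is known for special models, including elliptical mixtures (Wang, Yan and Díaz, 2020) and log-concave product distributions with a slab removed (Cao and Vempala, 2023).

Without such a model, two questions remain. How many different good groupings can one distribution have? Can they be found without searching through exponentially many directions?

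We answer both for *tight* groupings, meaning that $w^TX$ is within a small constant of $\pm1$ in a fourth moment sense. The constant does not depend on $p$. Our only condition on the input distribution is that the standardized input $Z$ satisfies
$$\mathrm{Var}(Z^TAZ)\le K\|A\|_F^2\quad\text{for all symmetric }A.$$
For fixed $K$ we prove the following.

1. The tight groupings are covered by a list of size $\exp(O(\log^2p))$, computable in time $\exp(O(\log^2p))$.
2. With $O(\log^2p)$ labels, a data-driven classifier competes with every tight grouping and with any given supervised classifier.
3. When the labels follow a tight grouping, the minimax number of labels is of order $\log^2p$ with unlabeled data and of order $p$ without it.

The upper bounds come from a result outside learning theory. A tight grouping is a well-conditioned approximate solution of a system of quadratic equations. Such a system can have exponentially many isolated solutions, but we show that only $p^{O(\log p)}$ of them can be well conditioned. To our knowledge, both this result and the three statements above are new.

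Section 2 introduces the grouping loss. Section 3 treats the non-convex minimization, and Section 4 constructs the classifier. Section 5 gives the learning theory and two examples establishing optimality. Section 6 is a discussion. Proofs are in the appendices.

## 2. Methodology

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants whose values may change.

### 2.1 Proposed Methodology

Suppose that $\Sigma=EXX^T$ is invertible, and put $Z=\Sigma^{-1/2}X$ and $\|v\|_\Sigma^2=E(v^TX)^2$. We use the grouping loss $U(z)=(z^2-1)^2$, with risk
$$\mathcal U(w)=E\big((w^TX)^2-1\big)^2. \tag{1}$$
If $\mathcal U(w)$ is small, then $\|w\|_\Sigma$ is near 1 and most instances have margin $|w^TX|$ near 1. This is a large margin relative to the spread of $w^TX$. Relative to the radius of the standardized data it is only of order $p^{-1/2}$, so classical margin bounds call for order $p$ labels.

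Our method lists all groupings of small risk and lets the labels choose among them. A rough candidate $v$ is refined by
$$v^+=\Sigma^{-1}E\big[X\,\mathrm{Sign}(v^TX)\big]. \tag{2}$$
This is the difference convex (DC) step of An and Tao (1997) for the loss $(|z|-1)^2=(z^2+1)-2|z|$.

**Lemma 1** *Suppose that $E(v^TX)^4\le2K\|v\|_\Sigma^4$ for every $v$. Then for all $v,w$,*
$$P\big(\mathrm{Sign}(v^TX)\ne\mathrm{Sign}(w^TX)\big)\le2\,\mathcal U(w)+32K\|v-w\|_\Sigma^4, \tag{3}$$
$$\|v^+-w\|_\Sigma\le4\sqrt{\mathcal U(w)}+12\sqrt K\,\|v-w\|_\Sigma^2. \tag{4}$$

It therefore suffices to start within distance $c/\sqrt K$ of each tight grouping. A random start does this with probability exponentially small in $p$, which is the main difficulty.

### 2.2 Connection with Existing Methods

Minimizing (1) amounts to minimizing kurtosis, a criterion proposed for clustering by Peña and Prieto (2001). A clipped version is analyzed by Wang, Yan and Díaz (2020). In their mixture model there is essentially one solution, whereas we must handle superpolynomially many.

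For subspaces of matrices that contain a rank-one matrix, Barak, Kothari and Steurer (2017) find an approximately rank-one element in time $\exp(\tilde O(\sqrt p))$. This is the best worst-case result we know for the kind of problem in Section 3. Johnston, Lovitz and Vijayaraghavan (2023) obtain polynomial time for generic subspaces. We allow an arbitrary subspace, require only that the solution be well conditioned, and find every such solution.

The order $\log^2p$ also appears in the bound of Kothari and Manohar (2024) on the dimension of three-query locally correctable codes arising from designs. Their parity checks form a special quadratic system on sign vectors, and their proof is different from ours.

## 3. Non-convex Minimization Through Tensor Lifting

Identify $\mathbb R^p\otimes\mathbb R^p$ with the $p\times p$ matrices. Let $M$ be a symmetric operator on this space that vanishes on antisymmetric matrices and satisfies $0\preceq M\preceq I$. For $0<\alpha\le1/200$, call a unit vector $w$ **$\alpha$-stable** if
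$$\langle w\otimes w,M(w\otimes w)\rangle\le\alpha^2,\qquad\langle w\otimes v,M(w\otimes v)\rangle\ge36\alpha\|v\|^2\ \text{ for all }v\perp w. \tag{5}$$
The first condition says that $w$ nearly solves $M(w\otimes w)=0$. The second says that this system is well conditioned at $w$.

Let $m$ be the least integer for which $\lambda=(1-\alpha^2)^m\le\alpha/(4p)$, and set
$$s=\lceil(4m+1)/\alpha\rceil,\qquad N=\lceil\lambda^{-14}\rceil,\qquad\tau=\lambda^{-18}.$$
Then $s\le C\alpha^{-3}\log(p/\alpha)$ and $\lambda\ge\alpha/(8p)$.

Let $\mathcal H$ be the space of symmetric tensors in $(\mathbb R^p)^{\otimes s}$. Write $M_{ab}$ for $M$ acting on factors $a,b$, and $A_a$ for a matrix $A$ acting on factor $a$. On $\mathcal H$ define
$$h=\frac1{s(s-1)}\sum_{a\ne b}M_{ab},\qquad G=(I-h)^m,\qquad\overline A=\frac1s\sum_aA_a .$$
With $D_{ij}=(e_ie_j^T+e_je_i^T)/2$, put
$$B_{ij}=\frac1{4\tau}\int_{-\tau}^{\tau}e^{\mathrm i\theta G}\,G\,\overline{D_{ij}}\,G\,e^{-\mathrm i\theta G}\,d\theta,\qquad V_{ij}^{\pm}=\Big(\frac{I\pm B_{ij}}2\Big)^{1/2}. \tag{6}$$
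The operator $B_{ij}$ is real and symmetric, has norm at most $1/2$, and is explicit in an eigenbasis of $G$. Also $(V_{ij}^+)^2+(V_{ij}^-)^2=I$.

**Algorithm 1: (Sampling a stable solution)**

*Step 1. (Initialization)* Draw $\psi_0$ uniformly from an orthonormal basis of $\mathcal H$.

*Step 2. (Iteration)* For $t=1,\dots,N$, draw $(i_t,j_t)$ uniformly from $\{1,\dots,p\}^2$. Draw a sign $\sigma_t$ with probability $\|V^{\sigma_t}_{i_tj_t}\psi_{t-1}\|^2$. Let $\psi_t$ be $V^{\sigma_t}_{i_tj_t}\psi_{t-1}$ scaled to unit length.

*Step 3. (Output)* Return a unit eigenvector $u$ for the largest eigenvalue of $\hat\Theta=\frac{2p^2}N\sum_{t=1}^N\sigma_tD_{i_tj_t}$.

Running times below count arithmetic operations, with symmetric eigendecompositions charged polynomial cost.

**Theorem 2** *Algorithm 1 runs in time $\exp(C\alpha^{-3}\log^2(p/\alpha))$. For every $\alpha$-stable $w$,*
$$P\Big(\min_\pm\|u\pm w\|\le4\sqrt\alpha\Big)\ \ge\ \pi_0:=\frac{\lambda^2}{8p^s}\ \ge\ \exp\big(-C\alpha^{-3}\log^2(p/\alpha)\big).$$

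**Corollary 3** *Let $A^{(1)},\dots,A^{(r)}$ be symmetric matrices that are orthonormal in the Frobenius inner product, and let $0<\kappa\le1$. At most $\exp(C\kappa^{-3}\log^2(p/\kappa))$ unit vectors $w$ satisfy*
$$w^TA^{(k)}w=0\ \text{ for all }k,\qquad\sum_k(w^TA^{(k)}v)^2\ge\kappa\|v\|^2\ \text{ for all }v\perp w.$$

The idea is as follows. Each stable $w$ gives a tensor $w^{\otimes s}$ surrounded by a shell on which $h$ is large. The averaging in (6) lets Step 2 collect polynomially many observations without crossing this shell, and these suffice to recover $w$. A space of dimension at most $p^s$ cannot hold many more than $p^s$ vectors that are recoverable in this way.

The ingredients have antecedents in quantum information, although the algorithm and proof are classical. Lifting to symmetric tensors appears in Doherty, Parrilo and Spedalieri (2004). Step 2 adapts the protective measurement of Aharonov and Vaidman (1993), and Farhi et al. (2010) study the related recovery of a unique gapped ground state from one copy. Confinement by a shell is a bottleneck argument, as in Rakovszky et al. (2024), and the dimension count follows Nayak (1999). Our contribution is to show that the local condition (5) alone permits recovery at $s=O(\log p)$ for fixed $\alpha$, with no uniqueness or spectral gap.

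To apply the theorem to grouping, let $\Gamma$ be the covariance operator of $ZZ^T$, so that $\langle A,\Gamma A\rangle=\mathrm{Var}(Z^TAZ)$.

**Algorithm 2: (Listing the groupings)** The inputs are a distribution of $X$, a number $K\ge2$ and an integer $J\ge1$.

*Step 1. (Initialization)* Set $\alpha=1/(40000K)$. Obtain $M$ from $\Gamma/K$ by replacing all eigenvalues above 1 with 1.

*Step 2. (Global search)* Run Algorithm 1 independently $\lceil5/\pi_0\rceil$ times. For each output $u$, keep both vectors $\pm\Sigma^{-1/2}u$.

*Step 3. (DC iteration)* Apply (2) $J$ times to each vector, and return the resulting list.

## 4. Tuning Involving Labeled Data

We apply Algorithm 2 to trimmed empirical distributions. Trimming is needed because only four moments are assumed. Let $0<\delta<1$ and $n_l\ge2$.

**Algorithm 3: (Semi-supervised classifier)**

*Step 1. (Trimming)* Form $\lceil\log_2(2/\delta)\rceil$ disjoint unlabeled batches of size $2n$, with $n$ as large as possible. In each batch, let $S$ be the second moment matrix of the first half. Keep those $x$ in the second half for which $x^TS^{-1}x\le100Kp$.

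*Step 2. (Grouping)* Run Algorithm 2 on the empirical distribution of each trimmed batch, with $20K$ in place of $K$ and $J=\lceil\log_2n_l\rceil$. Skip a batch if a required inverse does not exist. Let $\mathcal L$ be the union of the lists.

*Step 3. (Selection)* Train any supervised classifier $f_0$ on half of the labeled data. Return the member $\hat f$ of $\mathcal L\cup\{f_0\}$ with the fewest errors on the other half.

## 5. Statistical Learning Theory

### 5.1 Assumptions and Theorems

**Assumption A.** (Variance of quadratic forms) The matrix $\Sigma$ is invertible, $E\|X\|^4<\infty$, and $\|\Gamma\|\le K$, where $K\ge2$.

The assumption is invariant under invertible linear maps. It holds when the coordinates are centered, standardized and four-wise independent, with fourth moments at most $K+1$. A change of measure with density between $1/\rho$ and $\rho$ preserves it with $\rho^3K$ in place of $K$. It requires no independence or mixture structure, and on a given unlabeled sample it is checked by computing one eigenvalue.

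**Theorem 4** *(Number of groupings) There is an absolute constant $c_0>0$ such that the following holds under Assumption A. Algorithm 2 returns at most $\exp(CK^3\log^2(Kp))$ vectors. For each $w$ with $\mathcal U(w)\le c_0/K$, with probability at least $0.99$ one of them, $\hat w$, satisfies*
$$\|\hat w-w\|_\Sigma\le8\sqrt{\mathcal U(w)}+\frac{2^{-J}}{24\sqrt K}.$$
*Consequently, for $0<\eta\le c_0/K$, the set $\{w:\mathcal U(w)\le\eta\}$ is covered by $\exp(CK^3\log^2(Kp))$ balls of radius $18\sqrt\eta$ in the norm $\|\cdot\|_\Sigma$.*

**Theorem 5** *(Finite-sample bound) There is an absolute constant $c_1>0$ such that the following holds. Suppose Assumption A holds and $n_u\ge CKp^2\log p\,\log(2/\delta)$. Fix any $w$ with $\mathcal U(w)\le c_1/K$, and put*
$$e^*=\min\big\{GE(f_0),\ GE(w)+3\,\mathcal U(w)\big\},\qquad b=\frac{K^3\log^2(Kp)+\log(1/\delta)}{n_l}.$$
*Then with probability at least $1-\delta$,*
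$$GE(\hat f)\le e^*+C\big(\sqrt{e^*b}+b\big). \tag{7}$$
*With $e^*=GE(f_0)$, the bound holds for every distribution. The running time, apart from training $f_0$, is $\exp(CK^3\log^2(Kp))$ times a polynomial in $n_l+n_u$.*

Thus $\hat f$ benefits from any tight grouping that predicts the labels. If there is none, it loses only the cost of splitting the labels and selecting. No oracle choice of tuning parameters is involved.

For the minimax statement, let $\mathcal P(p,\eta)$ consist of the distributions that satisfy Assumption A with $K=9$ and have $Y=\mathrm{Sign}(w^TX)$ for some $w$ with $\mathcal U(w)\le\eta$. Its *label complexity* is the least $n_l$ for which some method attains $GE\le1/6$ with probability at least $3/4$ on every member.

**Theorem 6** *(Label complexity) Fix $0<\eta\le\min(c_1/9,1/256)$. As $p\to\infty$, the label complexity of $\mathcal P(p,\eta)$ is:*

*(a) of order $p$ without unlabeled data;*

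*(b) of order $\log^2p$ with $n_u\ge Cp^2\log p$ unlabeled instances.*

*The lower bound in (b) holds even if the distribution of $X$ is known. The constants in the lower bounds depend on $\eta$.*

### 5.2 Theoretical Examples

The lower bounds come from two examples, which are verified in Appendix B.

**One hidden grouping.** Let $\sigma=\sqrt\eta/2$ and $\rho=\sqrt{1-\sigma^2}$. For a unit vector $w$, draw a uniform sign $\xi$ and let
$$X\mid\xi\sim N(\xi\rho w,\ I-\rho^2ww^T),\qquad Y=\mathrm{Sign}(w^TX).$$
This distribution lies in $\mathcal P(p,\eta)$. Each observation carries a bounded amount of information about $w$, while good classification requires order $p$ bits.

**Many competing groupings.** The second example is a variant of the Kerdock construction of mutually unbiased sign vectors (Calderbank et al., 1997).

Let $q$ be the least power of 2 with $q\ge4/\eta$. Let $k=\mathbb F_q\subset F=\mathbb F_{q^2}$, with relative trace $T(t)=t+t^q$. Write $\mathrm{Tr}_k:k\to\mathbb F_2$ for the absolute trace and $\mathrm{Tr}=\mathrm{Tr}_k\circ T$. Index the coordinates by $z\in F^d$, so that $p=q^{2d}$. For a symmetric $d\times d$ matrix $S$ over $F$ with zero diagonal, define
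$$\omega_S(z)=\sum_{i<j}S_{ij}z_iz_j,\qquad w_S(z)=p^{-1/2}(-1)^{\mathrm{Tr}\,\omega_S(z)}.$$
Draw such a matrix $S'$ and vectors $\ell,a,b\in F^d$ independently and uniformly. Set $X(z)=(-1)^{\phi(z)}$, where
$$\phi(z)=\mathrm{Tr}\big(\omega_{S'}(z)+\ell\cdot z\big)+\mathrm{Tr}_k\big((a\cdot z)^{q+1}+T(b\cdot z)^3\big). \tag{8}$$

**Lemma 7** *The distribution in (8) has $\Sigma=I$ and $\|\Gamma\|\le9$. Each of the $q^{d(d-1)}$ vectors $w_S$ satisfies $\mathcal U(w_S)\le4/q$, and $|w_S^Tw_{\tilde S}|\le q^{-2}$ whenever $S\ne\tilde S$.*

For fixed $q$, this single distribution has $\exp(\Omega(\log^2p))$ nearly orthogonal tight groupings. The dependence on $p$ in Theorem 4 is therefore optimal up to the constant in the exponent.

## 6. Discussion

Under a fourth moment condition, unlabeled data reduce the label complexity of tight groupings from order $p$ to exactly order $\log^2p$. The search over groupings can be carried out globally in quasi-polynomial time.

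The results have limits. The constants $c_0,c_1$ are small and have not been optimized, and the algorithm is of theoretical rather than practical interest. The theorems concern tight groupings, so they do not cover every boundary with a narrow margin. Assumption A is also stronger than bounded kurtosis of linear functions, and it excludes multivariate $t$ distributions in high dimension. The proof of Theorem 4 uses it only to obtain bounded kurtosis and the stability condition (5). Whether bounded kurtosis alone gives polylogarithmic label complexity remains open.

## Appendix A. Technical Proofs

**Proof of Lemma 1:** By a linear change of coordinates, assume $\Sigma=I$. Put $f=w^TX$, $\eta=\mathcal U(w)$ and $r=\|v-w\|$. The two signs can differ only if $|f|<1/2$ or $|(v-w)^TX|\ge1/2$. By Markov's inequality these events have probabilities at most $2\eta$ and $32Kr^4$. This proves (3).

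Next, $v^+-w=E[X(\mathrm{Sign}(v^TX)-f)]$. Bessel's inequality, the bound $|\mathrm{Sign}f-f|\le|f^2-1|$ and (3) give
$$\|v^+-w\|\le\|\mathrm{Sign}(v^TX)-f\|_{L_2}\le\sqrt\eta+2\sqrt{2\eta+32Kr^4}\le4\sqrt\eta+12\sqrt Kr^2.\qquad\blacksquare$$

**Proof of Theorem 2:** The running time follows from $\dim\mathcal H\le p^s$ and the bounds on $s$ and $\lambda$. Fix an $\alpha$-stable $w$, and put
$$W=ww^T,\qquad Q=I-W,\qquad\mathcal N=\sum_{a=1}^sQ_a.$$
The operator $\mathcal N$ has eigenvalues in $\{0,\dots,s\}$, which we call levels. On $\mathcal H$, let $\Pi$ project onto the levels at most $2\alpha s$, and let $\Lambda$ project onto the levels in $[\alpha s,3\alpha s]$. These operators are used only in the analysis. Note that $0\preceq h\preceq I$ and $0\preceq G\preceq I$.

Steps 1 and 2 show that $\Pi$ nearly commutes with the operators in the algorithm. Steps 3 and 4 analyze the algorithm started at $w^{\otimes s}$. Step 5 passes to the random start.

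**Step 1: A barrier.** We show that
$$\Lambda h\Lambda\succeq49\alpha^2\Lambda. \tag{9}$$
Let $\psi$ be a unit vector in the range of $\Lambda$. By symmetry, $\langle\psi,h\psi\rangle=\|M_{12}^{1/2}\psi\|^2$ and
$$\|W_1Q_2\psi\|^2=\frac{\langle\psi,\mathcal N(s-\mathcal N)\psi\rangle}{s(s-1)}\ge\alpha(1-3\alpha),\qquad\|Q_1Q_2\psi\|^2=\frac{\langle\psi,\mathcal N(\mathcal N-1)\psi\rangle}{s(s-1)}\le9\alpha^2.$$
Since $\psi$ is symmetric and $M$ vanishes on antisymmetric matrices, $M_{12}^{1/2}Q_1W_2\psi=M_{12}^{1/2}W_1Q_2\psi$. Hence
$$M_{12}^{1/2}\psi=2M_{12}^{1/2}W_1Q_2\psi+M_{12}^{1/2}W_1W_2\psi+M_{12}^{1/2}Q_1Q_2\psi.$$
Expand in an orthonormal basis of the last $s-2$ factors and apply (5). The first term has norm at least $12\sqrt\alpha\,\|W_1Q_2\psi\|$, and the second has norm at most $\alpha$. The third has norm at most $3\alpha$ because $M\preceq I$. Therefore
$$\|M_{12}^{1/2}\psi\|\ge12\alpha\sqrt{1-3\alpha}-4\alpha\ge7\alpha,$$
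which proves (9).

**Step 2: Commutators.** The operator $I-h$ changes the level by at most 2, and $\overline{D_{ij}}$ changes it by at most 1. Expand $(I-\Pi)G\overline{D_{ij}}G\Pi$ by inserting the projections onto levels between consecutive factors. A nonzero term corresponds to a sequence of levels that starts at or below $2\alpha s$, ends above $2\alpha s$, and has total variation at most $4m+1\le\alpha s$. Such a sequence stays in $[\alpha s,3\alpha s]$. Thus
$$(I-\Pi)G\overline{D_{ij}}G\Pi=(I-\Pi)\big(\Lambda(I-h)\Lambda\big)^m\,\overline{D_{ij}}\,\big(\Lambda(I-h)\Lambda\big)^m\Pi.$$
Likewise $(I-\Pi)G\Pi=(I-\Pi)(\Lambda(I-h)\Lambda)^m\Pi$.

For symmetric $O$, the commutator $[O,\Pi]=O\Pi-\Pi O$ has norm $\|(I-\Pi)O\Pi\|$. Using (9) and $1-49\alpha^2\le(1-\alpha^2)^{49}$, we obtain
$$\|[G,\Pi]\|\le\lambda^{49},\qquad\|[G\overline{D_{ij}}G,\Pi]\|\le\lambda^{49},\qquad\|[e^{\mathrm i\theta G},\Pi]\|\le|\theta|\lambda^{49}. \tag{10}$$
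The third bound follows from the first by differentiating $e^{\mathrm i\theta G}\Pi e^{-\mathrm i\theta G}$.

The commutator of $G$ with the integrand in (6) is $-\mathrm i$ times the derivative of that integrand. Hence $\|[G,B_{ij}]\|\le1/(2\tau)$. Together with (10), this gives
$$\|[B_{ij},G^2]\|\le1/\tau,\qquad\|[B_{ij},\Pi]\|\le2\tau\lambda^{49}. \tag{11}$$

**Step 3: Two nearly conserved quantities.** Since $\|B_{ij}\|\le1/2$, the binomial series gives, for any operator $O$,
$$\|[V^\pm_{ij},O]\|\le\frac1{\sqrt2}\sum_{r\ge1}r\Big|\binom{1/2}{r}\Big|\,2^{-(r-1)}\,\|[B_{ij},O]\|=\frac12\|[B_{ij},O]\|.$$
As $(V_{ij}^+)^2+(V_{ij}^-)^2=I$, it follows that
$$\Big\|\sum_\pm V_{ij}^\pm OV_{ij}^\pm-O\Big\|\le\|[B_{ij},O]\|.$$
So one iteration changes $E\langle\psi_t,O\psi_t\rangle$ by at most $\max_{ij}\|[B_{ij},O]\|$.

Suppose for now that $\psi_0=w^{\otimes s}$. Then $\Pi\psi_0=\psi_0$. Also $\langle\psi_0,h\psi_0\rangle\le\alpha^2$, so Jensen's inequality gives $\|G\psi_0\|^2\ge(1-\alpha^2)^{2m}=\lambda^2$. By (11) and $N\le2\lambda^{-14}$, for all $t\le N$,
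$$E\|G\psi_t\|^2\ge\lambda^2-\frac N\tau\ge\frac{\lambda^2}2,\qquad E\|(I-\Pi)\psi_t\|^2\le2N\tau\lambda^{49}\le4\lambda^{17}. \tag{12}$$

**Step 4: Recovering $w$.** For a unit vector $\psi\in\mathcal H$, let $\Theta(\psi)$ be the symmetric matrix with entries $2\langle\psi,B_{ij}\psi\rangle$. Put $\varphi_\theta=Ge^{-\mathrm i\theta G}\psi$. For every real symmetric $A$,
$$\mathrm{tr}\big(A\,\Theta(\psi)\big)=\frac1{2\tau}\int_{-\tau}^\tau\langle\varphi_\theta,\overline A\varphi_\theta\rangle\,d\theta,$$
where the inner product is Hermitian. In particular $\Theta(\psi)\succeq0$ and $\mathrm{tr}\,\Theta(\psi)=\|G\psi\|^2$.

We have $\overline Q=\mathcal N/s\preceq2\alpha I+(I-\Pi)$. By (10), $\|(I-\Pi)\varphi_\theta\|\le\|(I-\Pi)\psi\|+2\tau\lambda^{49}$. Therefore
$$\mathrm{tr}\big(Q\,\Theta(\psi)\big)\le2\alpha\,\mathrm{tr}\,\Theta(\psi)+\epsilon(\psi),\qquad\epsilon(\psi)=2\|(I-\Pi)\psi\|^2+8\lambda^{62}. \tag{13}$$

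Let $\Theta_*$ and $\epsilon_*$ be the averages of $\Theta(\psi_t)$ and $\epsilon(\psi_t)$ over $t=0,\dots,N-1$, and put $\beta=\mathrm{tr}\,\Theta_*\in[0,1]$. By (12), $E\beta\ge\lambda^2/2$ and $E\epsilon_*\le9\lambda^{17}$.

Given the past and $(i_t,j_t)$, the sign $\sigma_t$ has mean $\langle\psi_{t-1},B_{i_tj_t}\psi_{t-1}\rangle$. Hence, given the past, $2p^2\sigma_tD_{i_tj_t}$ has mean $\Theta(\psi_{t-1})$. Orthogonality of martingale differences and $p\le1/\lambda$ yield
$$E\|\hat\Theta-\Theta_*\|_F^2\le4p^4/N\le4\lambda^{10}.$$
Since $\beta\le1$, we have $P(\beta\ge\lambda^2/4)\ge\lambda^2/4$. By Markov's inequality, the event
$$\beta\ge\lambda^2/4,\qquad\epsilon_*\le\lambda^3,\qquad\|\hat\Theta-\Theta_*\|_F\le\lambda^3$$
thus has probability at least $\lambda^2/4-9\lambda^{14}-4\lambda^4\ge\lambda^2/8$.

On this event $\lambda^3\le\alpha\beta$. So (13) gives $w^T\Theta_*w\ge(1-3\alpha)\beta$, and the choice of $u$ gives $u^T\Theta_*u\ge(1-5\alpha)\beta$. Adding these,
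$$(2-8\alpha)\beta\le\mathrm{tr}\big(\Theta_*(ww^T+uu^T)\big)\le\beta\,\|ww^T+uu^T\|=\beta\,(1+|u^Tw|).$$
Thus $|u^Tw|\ge1-8\alpha$, that is, $\min_\pm\|u\pm w\|\le4\sqrt\alpha$.

**Step 5: The random start.** The output depends only on the record $(i_t,j_t,\sigma_t)_{t\le N}$. For a given record, let $V=V^{\sigma_N}_{i_Nj_N}\cdots V^{\sigma_1}_{i_1j_1}$. From a fixed start $\psi_0$, this record has probability $p^{-2N}\|V\psi_0\|^2$. From a uniformly random basis vector, it has probability
$$\frac{p^{-2N}\|V\|_F^2}{\dim\mathcal H}\ \ge\ p^{-s}\cdot p^{-2N}\|Vw^{\otimes s}\|^2.$$
Summing over the records whose output is within $4\sqrt\alpha$ of $\pm w$ completes the proof. $\blacksquare$

**Proof of Corollary 3:** Let $M$ project onto the span of the $A^{(k)}$, and take $\alpha=\kappa/200$. Every vector in the statement is $\alpha$-stable.

Let $w$ and $w'=xw+yv$ be two such vectors, with $v\perp w$ a unit vector and $y\ne0$. The equation $M(w'\otimes w')=0$ gives $2xM(w\otimes v)=-yM(v\otimes v)$, so $|y|\ge12\sqrt\alpha\,|x|$. If $|x|>2/3$, then $|y|>8\sqrt\alpha$. Otherwise $|y|\ge\sqrt5/3>8\sqrt\alpha$.

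Hence the events in Theorem 2 are disjoint for distinct pairs $\pm w$, and there are at most $2/\pi_0$ solutions. $\blacksquare$

**Proof of Theorem 4:** Work in standardized coordinates, so that $\Sigma=I$, and let $c_0=1/(2\cdot40000^2)$. Under Assumption A, $M=\Gamma/K$ and
$$E(v^TX)^4\le(K+1)\|v\|^4\le2K\|v\|^4.$$
Put $f=w^TX$ and $\eta=\mathcal U(w)\le c_0/K$. Then $|\,\|w\|^2-1|\le\sqrt\eta\le0.1$, and the unit vector $w_0=w/\|w\|$ is within $\sqrt\eta$ of $w$.

We check that $w_0$ is $\alpha$-stable. First,
$$\langle w_0\otimes w_0,M(w_0\otimes w_0)\rangle=\frac{\mathrm{Var}(f^2)}{K\|w\|^4}\le\frac{2\eta}K\le\alpha^2.$$
Second, let $v\perp w$ be a unit vector and put $g=v^TX$. Then $Efg=0$, and the Cauchy–Schwarz inequality gives $Ef^2g^2=1+E(f^2-1)g^2\ge1-\sqrt{2K\eta}$. Therefore
$$\langle w_0\otimes v,M(w_0\otimes v)\rangle=\frac{Ef^2g^2}{K\|w\|^2}\ge\frac1{2K}\ge36\alpha.$$

By Theorem 2, with probability at least $1-e^{-5}>0.99$, some starting vector is within $4\sqrt\alpha+\sqrt\eta\le r_0:=1/(24\sqrt K)$ of $w$. By (4), a DC step maps a distance $r\le r_0$ to at most $4\sqrt\eta+r/2\le r_0$. After $J$ steps the distance is at most $8\sqrt\eta+2^{-J}r_0$. The size of the list is $2\lceil5/\pi_0\rceil$, which obeys the stated bound.

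For the covering statement, fix $0<\eta\le c_0/K$ and choose $J$ with $2^{-J}r_0\le\sqrt\eta$. Consider a subset of $\{\mathcal U\le\eta\}$ whose mutual distances exceed $18\sqrt\eta$. Each of its members is within $9\sqrt\eta$ of the list with probability at least $0.99$, and no list element is that close to two members. Its cardinality is thus at most $2\lceil5/\pi_0\rceil/0.99$. A maximal such subset gives the cover. $\blacksquare$

**Proof of Theorem 5:** We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) in the following form. If $H_i$ are independent positive semidefinite $D\times D$ matrices with $\|H_i\|\le L$ and $\|\sum_iEH_i\|\le\mu$, then
$$P\Big(\big\|\textstyle\sum_iH_i\big\|\ge6\mu\Big)\le D\,(e/6)^{6\mu/L}.$$
The trimming rule and the conclusion of Theorem 4 are invariant under linear changes of coordinates, so assume $\Sigma=I$. Put $\eta=\mathcal U(w)$.

**Step 1: One batch.** Here $n\ge CKp^2\log p$. Since $E\|S-I\|_F^2=\mathrm{tr}\,\Gamma/n\le Kp^2/n$, we have $\|S-I\|\le0.1$ with probability at least $0.99$. Condition on such an $S$, and let $\chi$ be the indicator that an instance is kept.

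A kept instance has $\|X\|^2\le110Kp$. Also $P(\chi=0)\le P(\|X\|^2>90Kp)\le1/(90K)$. By the Cauchy–Schwarz inequality,
$$E\chi XX^T\succeq\big(1-\sqrt{2/90}\big)I\succeq0.85I.$$
With averages taken over the second half of the batch, the following four events hold together with probability at least $0.85$.

- At least $n/2$ instances are kept. This follows from Markov's inequality.
- The average of $U(w^TX_i)$ is at most $10\eta$. This also follows from Markov's inequality.
- The average of $\chi_iX_iX_i^T$ is at least $0.8I$. Indeed, its mean squared deviation in Frobenius norm is at most $E\|X\|^4/n\le(p^2+Kp)/n$.
- For all symmetric $A$, the average of $\chi_i(X_i^TAX_i-\mathrm{tr}A)^2$ is at most $6K\|A\|_F^2$. For this, apply the Chernoff bound to $H_i=\chi_i(X_iX_i^T-I)\otimes(X_iX_i^T-I)$. We have $EH_i\preceq\Gamma$, so we may take $\mu=Kn$, $L=(110Kp)^2+p$ and $D=p^2$.

On these events, the empirical distribution of the kept instances has second moment matrix at least $0.8I$. It satisfies Assumption A with constant $12K/0.8^2\le20K$, and under it $w$ has grouping risk at most $20\eta$.

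Take $c_1\le c_0/400$, so that Theorem 4 applies to this distribution. With overall probability at least $1/2$, the list from the batch then contains $\hat w$ with
$$\|\hat w-w\|\le40\sqrt\eta+\frac{2^{-J}}{96\sqrt K}.$$
If also $c_1\le1/(256\cdot40^4)$, then (3), applied to the true distribution, gives $GE(\hat w)\le GE(w)+3\eta+1/n_l$.

**Step 2: Selection.** The batches are independent, so $\mathcal L$ contains such a $\hat w$ with probability at least $1-\delta/2$. Whether or not Assumption A holds,
$$\log\big(4(|\mathcal L|+1)/\delta\big)\le Cn_lb.$$
The candidates are independent of the labels used for selection. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$ the empirical error of every candidate $f$ is within $C(\sqrt{GE(f)\,b}+b)$ of $GE(f)$.

Comparing $\hat f$ with the best candidate, and solving the resulting quadratic inequality in $\sqrt{GE(\hat f)}$, gives (7). The term $1/n_l\le b$ is absorbed in the constant. Comparing with $f_0$ alone uses no assumption. The running time follows from Theorem 2. $\blacksquare$

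**Proof of Theorem 6:** The upper bound in (a) is the Vapnik–Chervonenkis bound for halfspaces. The upper bound in (b) is Theorem 5 with $K=9$, $\delta=1/4$ and $e^*\le3\eta\le3/256$. The lower bounds are proved in Appendix B. $\blacksquare$

## Appendix B. Verification of the Theoretical Examples

**One hidden grouping.** In an orthonormal basis containing $w$, the coordinates of $X$ are independent and standardized, with fourth moments at most 3. Thus $\|\Gamma\|\le2$. Also $\mathcal U(w)=4\rho^2\sigma^2+2\sigma^4\le\eta$, and $P(Y\ne\xi)\le\sigma^2/\rho^2\le1/12$.

Let $w$ be uniform on the sphere. For a fixed $\pm1$-valued classifier $f$, the function $c_f(w)=E_w[\xi f(X)]$ is odd. The Gaussian formula for the Kullback–Leibler divergence between the laws of $(X,\xi)$ under $w$ and $w'$ gives the upper bound
$$\frac12\Big(\frac{\rho^4}{\sigma^2}\big(1-(w^Tw')^2\big)+\frac{\rho^2}{\sigma^2}\|w-w'\|^2\Big)\le\frac{\|w-w'\|^2}{\sigma^2}.$$
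By Pinsker's inequality, $c_f$ is Lipschitz with constant $\sqrt2/\sigma$. If $GE(f)\le1/6$, then $c_f(w)\ge1/2$. By concentration on the sphere, for each fixed $f$ this holds for at most a fraction $\beta=2e^{-c\sigma^2p}$ of the vectors $w$.

Given $\xi$, the divergence of $X$ from $N(0,I)$ is $\log(1/\sigma)$. Hence the divergence of $(X,Y)$ from $N(0,I)$ paired with an independent uniform sign is at most $\log(2/\sigma)$. The mutual information between $w$ and $n_l$ labeled instances is therefore at most $n_l\log(2/\sigma)$.

For large $p$, Fano's inequality bounds the average success probability of any supervised method by
$$\frac{n_l\log(2/\sigma)+\log2}{\log(1/\beta)}.$$
This is at least $3/4$ only if $n_l=\Omega(p)$, which proves the lower bound in Theorem 6(a).

**Proof of Lemma 7:** Fix $u\in F^d\setminus\{0\}$, and put
$$t=a\cdot u,\qquad t'=b\cdot u,\qquad y=T(t'),\qquad\mu=y^2+\sqrt y\in k.$$
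Square roots are unique in characteristic 2, and $\mathrm{Tr}_k(x^2)=\mathrm{Tr}_k(x)$. Expanding (8) therefore gives
$$\phi(z+u)+\phi(z)=\phi(u)+\mathrm{Tr}(z\cdot\gamma_u),\qquad\gamma_u=S'u+t^qa+\mu b. \tag{14}$$

We first bound the point probabilities of $\gamma_u$. The vector $S'u$ is uniform on the hyperplane $\{\gamma:u\cdot\gamma=0\}$, as is seen by changing basis so that $u=e_1$. This hyperplane has $p/q^2$ elements, and $S'$ is independent of $(a,b)$. Hence
$$P(\gamma_u=\gamma)=\frac{q^2}p\,P(\zeta=u\cdot\gamma),\qquad\zeta=t^{q+1}+\mu t',$$
where $t,t'$ are independent and uniform on $F$.

Since $t^{q+1}\in k$, we have $T(\zeta)=\mu y=x^6+x^3$ with $x=\sqrt y$. A prescribed value of $\zeta$ thus allows at most 6 values of $y$, and so at most $6q$ values of $t'$. Each $t'$ determines $t^{q+1}$, which leaves at most $q+1$ values of $t$. So every value of $\zeta$ has probability at most $6q(q+1)/q^4\le9/q^2$.

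If $\zeta=0$, then $\mu y=0$. Since $y=0$ also implies $\mu=0$, this forces $\mu=0$ and then $t=0$. The equation $\mu=x^4+x=0$ has at most 4 solutions, so $P(\zeta=0)\le4/q^3$. We have shown that
$$P(\gamma_u=\gamma)\le\frac9p\ \text{ for all }\gamma,\qquad P(\gamma_u=\gamma)\le\frac4{qp}\ \text{ if }u\cdot\gamma=0. \tag{15}$$

For a real symmetric matrix $A$, put $\hat A_u(\gamma)=\sum_zA(z,z+u)(-1)^{\mathrm{Tr}(z\cdot\gamma)}$. By (14),
$$X^TAX=\mathrm{tr}A+\sum_{u\ne0}(-1)^{\phi(u)}\hat A_u(\gamma_u).$$
Given $(S',a,b)$, the vectors $\gamma_u$ are fixed. The signs $(-1)^{\phi(u)}$, $u\ne0$, are then centered and orthonormal, because $\ell$ is uniform. Thus $EX^TAX=\mathrm{tr}A$, so $\Sigma=I$. By (15) and Parseval's identity,
$$\mathrm{Var}(X^TAX)=\sum_{u\ne0}E\hat A_u(\gamma_u)^2\le\frac9p\sum_{u\ne0}\sum_\gamma\hat A_u(\gamma)^2\le9\|A\|_F^2.$$

For $A=w_Sw_S^T$, the value $\hat A_u(\gamma)$ is $\pm1$ when $\gamma=Su$ and zero otherwise. Since $\|w_S\|=1$ and $u\cdot Su=0$, the second bound in (15) gives
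$$\mathcal U(w_S)=\mathrm{Var}\big((w_S^TX)^2\big)=\sum_{u\ne0}P(\gamma_u=Su)\le\frac4q.$$

Finally, if $\Delta=S-\tilde S\ne0$, then $\Delta$ is alternating and has rank at least 2. Therefore
$$(w_S^Tw_{\tilde S})^2=\frac1{p^2}\sum_{u,z}(-1)^{\mathrm{Tr}(\omega_\Delta(u)+z\cdot\Delta u)}\le\frac{|\ker\Delta|}p\le q^{-4}.\qquad\blacksquare$$

**Many competing groupings.** For general $p$, take $d=\lfloor\log p/(2\log q)\rfloor$. Append independent uniform signs to $X$ and zeros to each $w_S$. The contributions of the two diagonal blocks and the off-diagonal block to a quadratic form are uncorrelated, so Lemma 7 continues to hold.

Let $Y_S=\mathrm{Sign}(w_S^TX)$. Each pair $(X,Y_S)$ has its distribution in $\mathcal P(p,\eta)$, and all of them share the same distribution of $X$. Since $\|Y_S-w_S^TX\|_{L_2}\le\sqrt\eta$,
$$\|Y_S-Y_{\tilde S}\|_{L_2}\ge\sqrt{2-2q^{-2}}-2\sqrt\eta>1.2\qquad\text{for }S\ne\tilde S.$$
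Hence $P(Y_S\ne Y_{\tilde S})>1/3$, and any classifier has error at most $1/6$ for at most one $S$.

Now draw $S$ uniformly. Condition on all the inputs and on the method's internal randomness, which are independent of $S$. There are at most $2^{n_l}$ label vectors, and hence at most $2^{n_l}$ possible outputs. The success probability is therefore at most $2^{n_l}q^{-d(d-1)}$. For this to be at least $3/4$ we need
$$n_l\ge d(d-1)\log_2q-1=\Omega(\log^2p),$$
which proves the lower bound in Theorem 6(b). $\blacksquare$
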